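# Worst-case price of anarchy in electric vehicle charging games with feedback: A doubly logarithmic critical horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the charging game of Deori, Margellos and Prandini, in which $m$ vehicles face a price affine in total demand over $h$ time slots. We let the vehicles observe past charging decisions and react to them. For a fixed horizon and fixed positive price coefficients, every subgame-perfect equilibrium, pure or randomized, approaches the social optimum as the largest individual share of energy tends to zero. The convergence can be extremely slow. For a constant price coefficient and energy requirements in $[1,14]$, the price of anarchy, in the worst case over fleets and pure equilibria, is $1+\Theta(m^{-2^{4-h}})$ for every fixed $h\ge3$. For the same class, with or without randomization, it tends to one if $h\le(1-\varepsilon)\log_2\log_2m$ and is $\Theta(h)$ if $(1+\varepsilon)\log_2\log_2m\le h\le\sqrt m$. In the second regime an equilibrium can be as inefficient, up to a constant factor, as the worst feasible schedule, although the open-loop equilibrium is asymptotically optimal. If vehicles observe only the total load, with Gaussian noise, a bound linear in the horizon holds instead.

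## 1 Introduction

Decentralized charging of plug-in electric vehicles (PEVs) is attractive because large fleets appear to lose little by acting selfishly. This was shown for homogeneous populations in [14]. Deori, Margellos and Prandini [6] treated heterogeneous, constrained vehicles under an affine price. They proved that the Nash equilibrium is unique and that the price of anarchy tends to one almost surely, and their proof gives the rate $O(h/m)$ for $m$ comparable vehicles and $h$ slots. Paccagnan, Parise and Lygeros [15] extended the limit to general convex constraints and monomial prices. Bounds for a related billing model appear in [12].

These results concern open-loop play, in which each vehicle commits to its whole profile in advance. A connected charger, however, can revise its plan at every slot. The appropriate notion is then a subgame-perfect, or feedback, equilibrium. One vehicle has little direct effect on the price, but it can now trigger a reaction from all the others. The guarantees above do not cover this situation.

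We keep the costs and constraints of [6] and change only the information available to the vehicles. Our contributions are as follows.

(1) We bound the inefficiency of every feedback equilibrium, pure or randomized, of every fleet (Theorem 1). For a fixed horizon and fixed price coefficients, the almost sure limit of [6] survives, and a finite mean energy requirement suffices (Corollary 1).

(2) We determine the worst-case rate. For a constant price coefficient, energy requirements in $[1,14]$ and fixed $h\ge3$, the price of anarchy of pure feedback equilibria is $1+\Theta(m^{-2^{4-h}})$ (Theorem 2). The excess is thus of order $m^{-2},m^{-1},m^{-1/2},m^{-1/4},\dots$ for $h=3,4,5,6,\dots$. The lower bound uses only memoryless state feedback.

(3) For the same class we locate a sharp transition at $h\approx\log_2\log_2m$ (Theorem 3). Below it, all feedback equilibria are asymptotically optimal. For $(1+\varepsilon)\log_2\log_2m\le h\le\sqrt m$, the worst-case price of anarchy is $\Theta(h)$, the largest order that feasibility allows. This lower bound uses strategies with memory.

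The lower bounds are attained by particular equilibria of fleets designed for the given $m$ and $h$. They also need precise observations, as Section 5 shows.

Several ideas used here come from the theory of dynamic games. Fudenberg and Levine [7] studied when open-loop and closed-loop equilibria are close in large populations. Using multiple terminal equilibria as a threat is due to Benoît and Krishna [3]. Radner [16] showed that a small slack in incentives sustains collusion over a finite horizon, and Conlon [5] showed that in smooth games a very small slack is enough. The amplification in Section 4.2 is of this kind. In our setting no slack is granted and no stage game is repeated. Moreover, every subgame has a unique open-loop equilibrium, so the initial threat must be created by the charging limits.

The feedback price of anarchy of scalar linear-quadratic games is studied in [2]. Convergence of closed-loop equilibria to mean-field limits in stochastic differential games is established in, among others, [4,13]. Yardim, Goldman and He [18] show that a mean-field policy may need a population exponential in the horizon to be an approximate equilibrium. Their result concerns the opposite direction of approximation and uses population-dependent dynamics. To our knowledge, neither the rate in (2) nor the transition in (3) was known.

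Section 2 defines the game. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 treats noisy observations, and Section 6 concludes.

## 2 Charging control with feedback

### 2.1 Cooperative set-up

We number the slots by the time to go, so that **they occur in the order $h,h-1,\dots,1$**. Vehicle $i\in I=\{1,\dots,m\}$ selects a profile in
$$X^i=\Big\{x^i\in\mathbb R^h:\ \sum_t x^i_t=\gamma^i,\quad \underline x^i_t\le x^i_t\le\overline x^i_t\ \text{ for all }t\Big\}.$$
Given a non-PEV demand $d\in\mathbb R^h$, the total load is $L=d+\sum_ix^i$ and the price in slot $t$ is $\pi_t=p_tL_t$. We call these data a *fleet*. The following is assumed throughout.

**Assumption 1.**
a) For all $i$ and $t$, $\gamma^i>0$, $0\le\underline x^i_t\le\overline x^i_t<\infty$, and $X^i\neq\emptyset$.
b) For all $t$, $d_t\ge0$ and $p_t>0$.

Define
$$\Gamma=\sum_i\gamma^i,\qquad \mu=\max_i\gamma^i,\qquad \rho=\frac\mu\Gamma,\qquad \kappa=\frac{\max_tp_t}{\min_tp_t}.$$
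Scaling $p$ changes neither equilibria nor cost ratios, so we take $1/\kappa\le p_t\le1$. Write $\langle u,v\rangle=\sum_tp_tu_tv_t$ and $\|v\|^2=\langle v,v\rangle$, also for vectors indexed by the last $k$ slots only. For such vectors,
$$\|v\|\le\|v\|_1\le\sqrt{\kappa k}\,\|v\|.\tag{1}$$

The social cost is $F(x)=\|L\|^2$. Let $F^\star$ be its minimum and $W$ the optimal load, which is unique by strict convexity. All feasible loads have the same $1$-norm, which is at least $\Gamma$. Hence (1) gives
$$F^\star\ge\frac{\Gamma^2}{\kappa h},\qquad F(x)\le\kappa hF^\star\quad\text{for every feasible }x.\tag{2}$$
Optimality gives $\langle W,L-W\rangle\ge0$ for every feasible load $L$, so
$$\|L-W\|^2\le\langle L,L-W\rangle,\qquad F(x)-F^\star\le2\langle L,L-W\rangle.\tag{3}$$

### 2.2 Non-cooperative set-up

Vehicle $i$ minimizes its bill $\langle L,x^i\rangle$. If profiles are chosen once and for all, there is a unique Nash equilibrium $x^{\rm ol}$. The proof of [6, Theorem 2] shows that
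$$\frac{F(x^{\rm ol})}{F^\star}-1\le\kappa h\frac{\sum_i(\gamma^i)^2}{\Gamma^2}\le\kappa h\rho.\tag{4}$$

In the feedback game, the vehicles observe all past decisions at the start of slot $t$ and then choose the values $x^i_t$ simultaneously. A choice is admissible if the vehicle's profile can still be completed to an element of $X^i$. The *state* $e=(e^i)_{i\in I}$ lists the energies still to be charged. A subgame with $k$ slots left is a game of the same form, with $e^i\in[0,\gamma^i]$ in place of $\gamma^i$. We denote its optimal load by $W(e)$.

**Definition 1.** A *feedback equilibrium* is a profile of pure strategies such that, after every history, no vehicle can reduce its remaining bill by changing its own strategy. It is *memoryless* if decisions depend only on the slot and the current state. A *randomized feedback equilibrium* is defined in the same way, with expected bills and measurable behaviour strategies, and with a public random signal drawn before each slot.

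Randomized feedback equilibria exist by the theorem of Harris, Reny and Robson [11] on continuous games with observed actions and public randomization. Our proofs do not use this fact, and we do not claim that every fleet has a pure one.

**Definition 2.** Consider all fleets with $m$ vehicles, $h$ slots, $p_t\equiv1$ and $\gamma^i\in[1,14]$. The *worst-case price of anarchy* $\Pi(m,h)$ is the supremum of $F(x)/F^\star$ over these fleets and the outcomes $x$ of their feedback equilibria. We define $\Pi^{\rm r}(m,h)$ likewise, using $\mathbb EF(x)/F^\star$ and randomized feedback equilibria.

The interval $[1,14]$ ensures that no vehicle is much larger than another, so that $\rho\le14/m$. By (2), $1\le\Pi\le\Pi^{\rm r}\le h$.

## 3 Feedback equilibria versus social optima

### 3.1 Two properties of social optima

We say that vehicle $i$ *can shift from $s$ to $t$* if $s\ne t$, $x^i_s>\underline x^i_s$ and $x^i_t<\overline x^i_t$. At a social optimum this implies $\pi_s\le\pi_t$. The first property follows from a standard exchange argument for minimum-norm bases (cf. [9]).

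**Proposition 1.** *If two states $e,\tilde e$ at the same slot differ only in coordinate $i$, then $\|W(\tilde e)-W(e)\|_1=|\tilde e^i-e^i|$.*

**Proof.** Assume $\tilde e^i\ge e^i$. Let $x,\tilde x$ be optimal, with loads $W,\tilde W$. It suffices to show that $S=\{t:\tilde W_t<W_t\}$ is empty.

Otherwise some vehicle $j$ charges less in $S$ under $\tilde x$ than under $x$. Since $\tilde e^j\ge e^j$, it charges more outside $S$. So there are $s\in S$ and $t\notin S$ with $\tilde x^j_s<x^j_s$ and $\tilde x^j_t>x^j_t$. Vehicle $j$ can shift from $s$ to $t$ under $x$, and from $t$ to $s$ under $\tilde x$. Therefore
$$p_s\tilde W_s<p_sW_s\le p_tW_t\le p_t\tilde W_t\le p_s\tilde W_s,$$
a contradiction. $\square$

Call a feasible $x$ *$\eta$-balanced* if $\pi_s\le\pi_t+\eta$ whenever some vehicle can shift from $s$ to $t$.

**Proposition 2.** *If $x$ is $\eta$-balanced in a subgame with $k$ slots, then*
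$$\langle L,L-W\rangle\le\tfrac14\kappa k(k-1)^2\eta^2.$$

**Proof.** Sort the prices and cut the list at every gap larger than $\eta$. Replace each price by the midpoint of the range of its block. The resulting vector $\bar\pi$ satisfies $\|\pi-\bar\pi\|_\infty\le(k-1)\eta/2$. If a vehicle can shift from $s$ to $t$, then $\bar\pi_s\le\bar\pi_t$.

For any feasible profile $y$ of vehicle $i$, the vector $y-x^i$ is a nonnegative combination of shifts available to that vehicle. Hence $\bar\pi^\top(y-x^i)\ge0$. Summing over a social optimum gives $\bar\pi^\top(L-W)\le0$. By (1) and (3),
$$\langle L,L-W\rangle\le(\pi-\bar\pi)^\top(L-W)\le\frac{(k-1)\eta}{2}\sqrt{\kappa k}\;\langle L,L-W\rangle^{1/2}.\qquad\square$$

### 3.2 The last three slots

Near the end of the horizon, the reaction of the fleet to a deviation is no larger than the deviation itself.

**Proposition 3.**
*a) In a subgame with two slots, the outcome of any randomized feedback equilibrium is almost surely $\mu$-balanced.*
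*b) In a subgame with three slots, the outcome of any feedback equilibrium is $2\mu$-balanced.*

**Proof.** a) Vehicle $j$ chooses only $z^j=x^j_2$. Given the public signal, its expected bill is strictly convex in $z^j$, so it does not randomize. If it can shift from $s$ to $t$, optimality gives $p_s(L_s+x^j_s)\le p_t(L_t+x^j_t)$. Thus $\pi_s\le\pi_t+\mu$.

b) We first bound the reaction in a two-slot subgame. Let $\theta=p_2L_2-p_1L_1$ at equilibrium. The optimality condition of vehicle $j$ is
$$z^j=\operatorname{median}\Big\{\max(\underline x^j_2,\,e^j-\overline x^j_1),\ \frac{p_1e^j-\theta}{p_1+p_2},\ \min(\overline x^j_2,\,e^j-\underline x^j_1)\Big\}.$$
The right-hand side is nonincreasing in $\theta$. It is nondecreasing and $1$-Lipschitz in $e^j$.

Increase $e^i$ by $\delta>0$. Let $w$ and $v$ be the changes in the equilibrium values of $z^i$ and $\sum_{j\ne i}z^j$. The change in $\theta$ is $(p_1+p_2)(v+w)-p_1\delta$.

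- If it is nonnegative, then $v\le0$, $w\le\delta$ and $v+w\ge0$.
- If it is negative, then $v\ge0$, $w\ge0$ and $v+w\le\delta$.

In both cases $|v|\le\delta$. Exchanging the two states gives the same bound for a decrease of $e^i$.

Now let $x$ be a three-slot equilibrium outcome in which vehicle $i$ can shift from $s$ to $t$. Let $y$ be obtained from $x^i$ by shifting a small amount $\delta>0$, and let vehicle $i$ deviate to the fixed profile $y$. The other vehicles act as before in slot 3. The state at slot 2 changes only in coordinate $i$, by at most $\delta$. So their total load changes by at most $\delta$ in each of slots 2 and 1.

The new load $\tilde L$ therefore satisfies $\|\tilde L-L\|_\infty\le2\delta$. Since the deviation is not profitable,
$$0\le\langle\tilde L,y\rangle-\langle L,x^i\rangle=\delta(\pi_t-\pi_s)+\langle\tilde L-L,y\rangle\le\delta(\pi_t-\pi_s+2\mu).\qquad\square$$

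### 3.3 Price of anarchy

**Theorem 1.** *Consider any fleet satisfying Assumption 1.*

*a) If $h\ge3$, every feedback equilibrium satisfies*
$$\frac{F(x)}{F^\star}\le1+32\kappa h\,(\sqrt\kappa\,\rho)^{2^{4-h}}.$$

*b) If $h\ge2$, every randomized feedback equilibrium satisfies*
$$\frac{\mathbb EF(x)}{F^\star}\le1+32\kappa h\,(\sqrt\kappa\,\rho)^{2^{3-h}}.$$

**Proof.** Fix an equilibrium. Let $D_k^2$ be the supremum of $\mathbb E\langle L,L-W(e)\rangle$ over all histories with $k$ slots left. Here $e$ is the current state and $L$ is the continuation load. By (3), after any such history,
$$\|\mathbb EL-W(e)\|\le D_k.\tag{5}$$
Set $R_k=\sum_{j=1}^{k-1}(2D_j+\mu)$. We claim that, after any such history, every feasible continuation profile $y$ of any vehicle $i$ satisfies
$$\mathbb E\langle L,x^i-y\rangle\le\gamma^iR_k.\tag{6}$$

For $k=1$ there is no choice, so (6) holds and $D_1=0$. For $k>1$, let vehicle $i$ play $y_k$ in slot $k$ and then return to its equilibrium strategy. Mark the resulting play by a tilde. The equilibrium property, followed by (6) for $k-1$, gives
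$$\mathbb E\langle L,x^i\rangle\le\mathbb E\langle\tilde L,\tilde x^i\rangle\le\mathbb E\langle\tilde L,y\rangle+\gamma^iR_{k-1}.$$

Couple the two plays so that the signal and the other vehicles' decisions in slot $k$ agree. Then $|\tilde L_k-L_k|\le\mu$, and the next states differ only in coordinate $i$, by at most $\mu$. By (5) and Proposition 1, the conditional expected loads on the last $k-1$ slots differ in norm by at most $2D_{k-1}+\mu$. Hence
$$\mathbb E\langle\tilde L-L,y\rangle\le\mu y_k+(2D_{k-1}+\mu)\sum_{t<k}y_t\le\gamma^i(2D_{k-1}+\mu),$$
which proves (6).

Sum (6) over $i$, taking the profiles $y$ from a social optimum of the subgame. This yields $D_k^2\le\Gamma R_k$. Put $r_k=R_k/\Gamma$. Since $R_k\ge\mu$ for $k\ge2$, we obtain
$$D_k^2\le\Gamma^2r_k,\qquad r_{k+1}\le2r_k+2\sqrt{r_k}\qquad(k\ge2).\tag{7}$$

Propositions 2 and 3 start this recursion. In both cases $D_2^2\le\kappa\mu^2/2$, and so $R_3\le4\sqrt\kappa\mu$. In case a) we also have $D_3^2\le12\kappa\mu^2$, and so $R_4\le12\sqrt\kappa\mu$. Let $k_0=4$ in case a) and $k_0=3$ in case b), and define
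$$b_k=16(\sqrt\kappa\rho)^{2^{k_0-k}}.$$
Then $D_{k_0-1}^2\le\Gamma^2b_{k_0-1}$, $r_{k_0}\le b_{k_0}$ and $b_{k+1}=4\sqrt{b_k}$.

We must show that $\mathbb EF/F^\star\le1+2\kappa hb_h$. If $b_h\ge1$, this follows from (2). Otherwise $b_k<1$ for all $k\le h$. Induction in (7) then gives $r_k\le b_k$ for $k_0\le k\le h$. Thus $D_h^2\le\Gamma^2b_h$, including when $h=k_0-1$. By (2) and (3),
$$\frac{\mathbb EF-F^\star}{F^\star}\le\frac{2\kappa hD_h^2}{\Gamma^2}\le2\kappa hb_h.\qquad\square$$

**Corollary 1.** *Fix $h$ and $p$. Let $\gamma^1,\gamma^2,\dots$ be i.i.d. with finite mean, and let Assumption 1 hold for every $m$. Then, almost surely, $\mathbb EF(x)/F^\star\to1$ as $m\to\infty$, uniformly over the randomized feedback equilibria of the realized fleet.*

**Proof.** By the strong law of large numbers, $\Gamma/m$ has a positive finite limit almost surely. Hence $\gamma^m/m\to0$, and so $\rho\to0$. Apply Theorem 1b); the case $h=1$ is trivial. $\square$

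## 4 Effect of the horizon

We now show that the square root in (7) can be attained at every slot. Throughout this section $p_t\equiv1$. A vehicle charges nothing in the slots not mentioned in its description.

### 4.1 Two equilibria in three slots

Let $n\ge100$. Consider three groups of $n$ vehicles, each vehicle having one decision variable $z$.

| Group | Slot 3 | Slot 2 | Slot 1 | Range of $z$ |
|---|---|---|---|---|
| A | $1+z$ | $1-z$ | $0$ | $[-1,1]$ |
| B | $1+z$ | $0$ | $13-z$ | $[-1,1]$ |
| C | $0$ | $\frac13+z$ | $\frac{19}3-z$ | $[-\frac13,\frac13]$ |

Groups A and B decide in slot 3, and group C in slot 2. Let $Z_A,Z_B,Z_C$ be the sums of $z$ over the groups, and let $N=21n$. For an *offset* $s\in[-n,n]$, choose the non-PEV demand so that
$$L_3=N+s+Z_A+Z_B,\qquad L_2=N-Z_A+Z_C,\qquad L_1=N-Z_B-Z_C.$$
Call this game $\mathcal G_3(s)$. Define
$$N'=N+\frac{12n}{3n+2},\qquad \alpha=\frac{n+2}{3n+2}\in\Big[\frac13,\frac12\Big],\qquad \ell_t=L_t-N'.$$

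**Proposition 4.** *For $|s|\le n$, the game $\mathcal G_3(s)$ has a feedback equilibrium, called the* default, *with $\ell_3=\alpha s$. The game $\mathcal G_3(0)$ has a second one, called the* reward, *with $\ell_3\in[-3,-2]$.*

**Proof.** The bill of a vehicle in C is convex in its own $z$, with derivative $Z_B-Z_A+2Z_C+2z-6$. So, after any history, it is an equilibrium for all of C to play
$$z_C=\text{the projection of }\ \frac{6+Z_A-Z_B}{2n+2}\ \text{ onto }\big[-\tfrac13,\tfrac13\big].\tag{8}$$
Both equilibria use this rule.

Put $\omega=1$ on the branch of (8) where $z_C=-1/3$, and $\omega=(n+2)/(2n+2)$ on the branch where the projection is inactive. On either branch, $\partial L_2/\partial Z_A=\partial L_1/\partial Z_B=-\omega$. The bills of vehicles in A and B are then convex quadratics in their own $z$, with derivatives
$$L_3-L_2+1+z-\omega(1-z),\qquad L_3-L_1+1+z-\omega(13-z).\tag{9}$$
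Let the groups play common values $z_A,z_B$, and set $u=z_A+z_B$ and $w=z_A-z_B$. Both derivatives vanish exactly when
$$(3n+1+\omega)u=14\omega-2-2s,\qquad(n+1+\omega)w=2nz_C-12\omega.\tag{10}$$
A unilateral deviation changes $Z_A-Z_B$ by at most 2. Hence a feasible solution of (10) is an equilibrium if (8) stays on the assumed branch under every such change.

*Default.* With $\omega=1$ and $z_C=-1/3$, (10) gives
$$u=\frac{12-2s}{3n+2},\qquad w=-\frac23-\frac{32}{3(n+2)}.$$
Both have modulus below 1, so $z_A$ and $z_B$ are feasible. The branch condition is $6+nw+2\le-(2n+2)/3$. It is equivalent to $26\le32n/(n+2)$, which holds. Finally, $L_3=N+s+nu=N'+\alpha s$.

*Reward.* With $s=0$ and the projection inactive, (8) and (10) give
$$u=\frac{14\omega-2}{3n+1+\omega},\qquad w=-\frac{24}{5n+4}.$$
These values are feasible. The branch condition holds because $|6+nw|+2\le8<(2n+2)/3$. For $n\ge100$ we have $nu\in[1.6,1.7]$ and $N'-N\in[3.9,4]$. Thus $\ell_3\in[-3,-2]$. $\square$

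The two equilibria differ in whether group C is saturated. This determines how much of their own price impact the earlier vehicles expect C to absorb.

### 4.2 Amplification

Suppose that $n$ vehicles each shift an amount of order $\Delta/n$. Together they change a price by order $\Delta$, and each could gain order $\Delta^2/n$ by deviating. A threat of size $\Delta^2/n$ can therefore support a price change of size $\Delta$. That change can in turn serve as a threat one slot earlier. We now make this precise, with an exact equilibrium in every subgame.

Let $k\ge3$ and assume
$$n\ge64^{\,1+2^{k-3}}.\tag{11}$$
For $j\ge3$ define
$$a_j=\frac1{16}\Big(\frac{64}n\Big)^{2^{3-j}},\qquad\Delta_j=na_j,\qquad S_j=\sum_{l=4}^j\Delta_l.$$
Then $\Delta_3=4$, $S_3=0$ and $a_{j-1}=16a_j^2$. Condition (11) is equivalent to $a_k\le2^{-10}$. For $4\le j\le k$ it follows that
$$4a_j\Delta_j=\frac{\Delta_{j-1}}4,\qquad\Delta_j\ge64\Delta_{j-1},\qquad S_j\le\frac{64}{63}\Delta_j.\tag{12}$$

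For $|s|\le n-S_k$, define a game $\mathcal G_k(s)$ with $k$ slots and $kn$ vehicles. It contains A, B, C and, for each $j=4,\dots,k$, a group $j$ of $n$ vehicles. A vehicle of group $j$ chooses $z\in[-a_j,a_j]$. It charges $a_j+z$ in slot $j$ and $a_j-z$ in slot 3, and it must charge one additional unit in slot $j-1$.

Choose the non-PEV demand so that, when all decision variables vanish,
$$L_j=N'\quad(j\ge4),\qquad L_3=N+s,\qquad L_2=L_1=N.$$
The non-PEV demand is then at least $n$ in each slot. Every feasible load is at most $25n$ in each slot, and all energy requirements lie in $[1,14]$.

Let $Z_j$ be the sum of $z$ over group $j$, so that $\ell_j=Z_j$. Once group $k$ has decided, its later consumption is fixed, and the remaining game is $\mathcal G_{k-1}(s-Z_k)$. Set $s_3^*=0$ and $s_j^*=-\frac34\Delta_j$ for $j\ge4$.

**Proposition 5.** *Under (11), each game $\mathcal G_k(s)$ has a* default *feedback equilibrium, and $\mathcal G_k(s_k^*)$ has a* reward *feedback equilibrium, with the following properties.*

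*a) If $|s-s_k^*|\le1$, then $\ell_k$ in the default of $\mathcal G_k(s)$ exceeds $\ell_k$ in the reward by at least $\Delta_k/4$.*

*b) If $|s|\ge6\Delta_k$ and $\epsilon=\operatorname{sign}s$, then the default has $Z_j=\epsilon\Delta_j$ for $4\le j\le k$, and $\ell_3=\alpha(s-\epsilon S_k)$.*

*c) In each of these equilibria, $|\ell_3|\le|s|+S_k+3$.*

*All these equilibria are memoryless.*

**Proof.** For $k=3$, properties a)–c) follow from Proposition 4. Let $k\ge4$, assume them for $k-1$, and write $a=a_k$ and $Z=Z_k$.

After every outcome of slot $k$ we will prescribe one of the equilibria of $\mathcal G_{k-1}(s-Z)$. This is possible because $|s-Z|\le n-S_{k-1}$. Property c) is then inherited, and only the incentives of group $k$ need checking. Up to an additive constant, a member of that group pays
$$(a+z)Z+(a-z)\ell_3+\ell_{k-1}.\tag{13}$$
A unilateral deviation changes $Z$ by at most $2a\le1$. We use two constructions.

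*1) Steering, for $|s|\le\frac34\Delta_k$.* Each member plays $z=(s-s_{k-1}^*)/n$, which is feasible by (12). Play continues with the reward if $s-Z=s_{k-1}^*$, and with the default otherwise.

With or without a unilateral deviation, the next offset is within 1 of $s_{k-1}^*$. By c) and (12),
$$|\ell_3|\le|s_{k-1}^*|+1+S_{k-1}+3\le3\Delta_{k-1}\le\Delta_k.\tag{14}$$
Since $|Z|\le\Delta_k$, the sum of the first two terms of (13) has modulus at most $2a\Delta_k$. A deviation reduces this sum by at most $4a\Delta_k=\Delta_{k-1}/4$. By a), it increases the last term by at least $\Delta_{k-1}/4$. So steering is an equilibrium.

*2) Free play, for $|s|\ge\frac12\Delta_k$.* Play always continues with the default. Let $\epsilon=\operatorname{sign}s$, and consider the region
$$\epsilon(s-Z)\ge6\Delta_{k-1}.\tag{15}$$
There b) gives $\ell_3=\alpha(s-Z-\epsilon S_{k-1})$. The last term of (13) is constant if $k\ge5$, and equals $\ell_3$ if $k=4$. On this region (13) is therefore a convex quadratic in the vehicle's own $z$, with derivative
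$$(1+\alpha)(Z+z)-\alpha(s+v),\qquad v=-\epsilon S_{k-1}+\mathbf 1_{\{k=4\}}-\frac{1-\alpha}{\alpha}\,a.$$
Note that $|v|\le2\Delta_{k-1}\le\Delta_k/32$. Let every member play $z=\hat Z/n$, where $\hat Z$ is the projection of $\beta(s+v)$ onto $[-\Delta_k,\Delta_k]$ and
$$\beta=\frac{\alpha n}{(1+\alpha)(n+1)}=\frac{n(n+2)}{4(n+1)^2}\in\Big[\frac15,\frac14\Big].$$
This choice minimizes each member's quadratic over $[-a,a]$.

Moreover, $|\hat Z|\le(|s|+|v|)/4\le|s|/3$. Even after a unilateral deviation,
$$\epsilon(s-Z)\ge\tfrac23|s|-1\ge\tfrac13\Delta_k-1\ge6\Delta_{k-1}.$$
So (15) holds for every such deviation, and free play is an equilibrium.

Define the default to be steering if $|s|<\Delta_k/2$, and free play otherwise. Define the reward to be steering at $s=s_k^*$.

To prove a), note that the reward has
$$\ell_k=s_k^*-s_{k-1}^*\le-\tfrac34(\Delta_k-\Delta_{k-1}).\tag{16}$$
If $|s-s_k^*|\le1$, the default is free play, and $\ell_k\ge-|s|/3\ge-\Delta_k/4-1/3$. By (12), the difference is at least $\Delta_k/4$.

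To prove b), let $|s|\ge6\Delta_k$. Then $\epsilon\beta(s+v)\ge\Delta_k$, so $\hat Z=\epsilon\Delta_k$. Since (15) holds, property b) for $k-1$ gives the rest.

Finally, at any slot $t\ge3$, the remaining energies of the groups $j>t$ reveal all earlier decisions. At slot 2, rule (8) needs only $Z_A$ and $Z_B$, which the remaining energies also reveal. The strategies are therefore memoryless. $\square$

**Theorem 2.** *For $h\ge3$ and $m\ge h\cdot64^{\,1+2^{h-3}}$,*
$$\frac{1}{2\cdot10^6\,h}\;m^{-2^{4-h}}\ \le\ \Pi(m,h)-1\ \le\ 32h\,\Big(\frac{14}m\Big)^{2^{4-h}}.$$
*The lower bound holds even if only memoryless feedback equilibria are allowed.*

**Proof.** The upper bound is Theorem 1a). For the lower bound, take $n=\lfloor m/h\rfloor$ and the game $\mathcal G_h(s_h^*)$. Fewer than $h$ vehicles are missing. Add them in distinct slots, each with one fixed unit of consumption, and reduce the non-PEV demand accordingly.

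If $h\ge4$, use the reward. By (12), (14) and (16), $L_3-L_h\ge\Delta_h/2$. Group $h$ can move a total of $\delta=\Delta_h/4$ from slot 3 to slot $h$. This reduces $F$ by
$$2\delta(L_3-L_h)-2\delta^2\ge\Delta_h^2/8.$$

If $h=3$, use the default. There $z_B>0$, and (9) gives $L_3-L_1=12-2z_B\ge10$. Moving one unit of group B's energy from slot 3 to slot 1 reduces $F$ by at least $18\ge\Delta_3^2/8$.

In both cases $F^\star\le h(25n)^2$, so
$$\frac{F}{F^\star}-1\ge\frac{a_h^2}{5000h}=\frac{(64/n)^{2^{4-h}}}{256\cdot5000\,h}.$$
Since $n\le m$, the claim follows. $\square$

### 4.3 The critical horizon

After about $\log_2\log_2n$ slots, the threat of Proposition 5 is a constant fraction of the load in one slot. We next enlarge it until a constant fraction of the energy of the entire fleet can be concentrated in one slot. The threat can grow faster than the cost of maintaining it because one group of vehicles can threaten many slots, while it never has to act on more than one.

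**Definition 3.** Let $q,Q$ be positive integers. A fleet with $p_t\equiv1$ and $\gamma^i\in[1,14]$ is a *$(q,Q)$-lever* if the following hold.

- Its $q$ earliest slots, called *marked*, each have non-PEV demand at least $12Q/q$.
- It has a distinguished feedback equilibrium, called *rest*.
- For each marked slot it has a feedback equilibrium that *raises* that slot, meaning that the load there exceeds its rest value by at least $Q$.

The *cost* of the lever is the value of $F$ at rest.

**Proposition 6.** *Let $q$ divide $Q$, and let $q'\in\{q,2q\}$. Any $(q,Q)$-lever can be extended to a $(q',2Q)$-lever by adding $Q$ vehicles and $q+q'$ slots. The cost increases by at most $1728\,Q^2/q$.*

**Proof.** Let $b=Q/q$. Before all old slots, add $q'$ new marked slots with non-PEV demand $24b$. After all old slots, add $q$ *final* slots with non-PEV demand $20b$.

Divide the new vehicles into $q$ groups of size $b$. Assign to each group its own old marked slot and its own final slot. A new vehicle needs 14 units of energy. It must charge exactly 12 in its old marked slot. It may divide the other two freely among the new marked slots and its final slot.

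Subtract $12b$ from the non-PEV demand in each old marked slot. The old vehicles then face exactly their original game, and they start it after all choices of the new vehicles have been made. Their choice of equilibrium may therefore depend on those choices.

Say that a new vehicle *waits* if it charges nothing further in the new marked slots, whatever happens. Its marginal bill in its final slot is at most $20b+2b+2\le24b$. In a new marked slot its marginal bill is at least $24b$. So waiting is optimal after any history, provided the other new vehicles wait and the equilibrium of the old fleet is already determined.

At rest, all new vehicles wait and the old fleet plays rest regardless of their decisions. This is a feedback equilibrium. The added cost is
$$q'(24b)^2+q(22b)^2\le1728\,Q^2/q.$$

To raise a new marked slot $t$, instruct every new vehicle to charge nothing before $t$ and two units in $t$. If all comply, the old fleet plays rest. At the first slot where someone deviates, select the deviator of smallest index. From then on all new vehicles wait, and the old fleet raises the old marked slot assigned to that deviator. Later deviations do not alter this choice.

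Play after a deviation is an equilibrium by the argument on waiting. Before any deviation, a complying vehicle pays $2(24b+2Q)$ for its two flexible units. A deviating vehicle pays at least $2\cdot20b$ for them, so it saves at most $8b+4Q\le12Q$. Its 12 fixed units cost at least $12Q$ more. Compliance is therefore optimal, and it raises slot $t$ by $2Q$.

Finally, $24b\ge12(2Q)/q'$, as Definition 3 requires. $\square$

**Theorem 3.** *There are absolute constants $c>0$ and $m_0$ such that the following holds for $m\ge m_0$. Write $\lambda=\log_2\log_2m$.*

*a) If $2\le h\le\lambda-\log_2\lambda$, then*
$$1\le\Pi(m,h)\le\Pi^{\rm r}(m,h)\le1+(\log_2m)^{-3}.$$

*b) If $\lambda+2\log_2\lambda\le h\le\sqrt m$, then*
$$c\,(h-\lambda-2\log_2\lambda)\le\Pi(m,h)\le\Pi^{\rm r}(m,h)\le h.$$

**Proof.** a) Here $2^{3-h}\ge8\lambda/\log_2m$, and $14/m\le m^{-1/2}$ for large $m$. Theorem 1b) gives
$$\Pi^{\rm r}-1\le32\lambda\,2^{-4\lambda}=32\lambda(\log_2m)^{-4},$$
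which is at most $(\log_2m)^{-3}$ for large $m$.

b) Only the first inequality remains to be proved. Let $h_m=\lambda+2\log_2\lambda$. Taking $c\le1/4$, we may assume $h-h_m\ge4$. Let $q$ be the largest power of two with $4q\le h-h_m$, and put
$$J=\lceil\log_2\lambda\rceil,\qquad Q_0=\Big\lfloor\frac m{2^{20+J}q}\Big\rfloor,\qquad n=2^{18}Q_0.$$
Since $q\le\sqrt m$, we have $Q_0\ge1$ for large $m$.

Let $k\ge3$ be the largest integer satisfying (11). As $n\le m$, we have $k\le\lambda+1\le2^{J+1}$. Maximality gives $a_{k+1}>2^{-10}$. Hence $a_k>2^{-16}$ and $\Delta_k/4\ge Q_0$. By Proposition 5a), $\mathcal G_k(s_k^*)$ is a $(1,Q_0)$-lever, with the reward as rest and the default as the raising equilibrium. Its cost is at most $k(25n)^2$.

Apply Proposition 6 $J$ times, keeping a single marked slot. Then apply it $\log_2q$ times, doubling the number of marked slots each time. The divisibility condition holds at every step. We obtain a $(q,Q)$-lever with
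$$Q=2^JqQ_0\in[2^{-21}m,\ 2^{-20}m].$$
Its size and cost are bounded as follows.

- It has $k+2J+3(q-1)\le h_m+3q$ slots.
- It has at most $kn+Q\le2^{19}Q+Q\le m$ vehicles.
- Its cost is $O(Q^2/q)$. Indeed, $kn^2\le2^{37}Q^2/q$. Also, the ratio of the squared threat to the number of marked slots at least doubles at each step, so the added costs sum to at most $1728\,Q^2/q$.

Complete the fleet to $m$ vehicles, each with one fixed unit of consumption, spread evenly over $q$ further slots at the end. This adds at most $q(m/q+1)^2\le4m^2/q$ to the cost. At most $h_m+4q\le h$ slots have been used; append empty slots to reach $h$.

The rest outcome shows that $F^\star\le Cm^2/q$ for an absolute constant $C$. An equilibrium that raises a marked slot has $F\ge Q^2\ge2^{-42}m^2$. Since $q>(h-h_m)/8$, the claim follows. $\square$

Thus the worst-case price of anarchy passes from $1+o(1)$ to an unbounded quantity within a window of width $O(\log\lambda)$ around $\lambda$. For fixed $\varepsilon>0$, it is $\Theta(h)$ when $(1+\varepsilon)\lambda\le h\le\sqrt m$. By (4), the open-loop price of anarchy of the same fleets is at most $1+14/\sqrt m$.

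**Remark 1.** The equilibria in Theorem 3b) use memory. Memoryless equilibria also fail to be asymptotically optimal once $h\ge h_m+4$. To see this, run the proof with $q=1$. Each vehicle added by Proposition 6 then makes a single decision. Its remaining energy reveals that decision until all choices in the game have been made, so the raising equilibrium is memoryless. The group added last has $b=Q/2$ members. Its marked and final slots carry loads $26b$ and $20b$, and moving $2b$ units from the first to the second saves $16b^2=4Q^2$. Since $F^\star\le Cm^2$, the ratio $F/F^\star$ exceeds one by an absolute constant.

## 5 Effect of measurement noise

The constructions above require that a single deviation be detectable. It is well known that noise in aggregate observations weakens threats in large populations [1,8,10,17]. We record a quantitative version of this principle for the charging game.

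Suppose that after slot $t$ the vehicles observe only $Y_t=L_t+\sigma\xi_t$, where $\sigma>0$ and the $\xi_t$ are independent standard Gaussian variables. Decisions may depend on past observations and on private random seeds. Bills are still computed from the true loads.

**Proposition 7.** *Every Nash equilibrium of this game satisfies*
$$\frac{\mathbb EF(x)}{F^\star}\le1+2\kappa h\Big(\rho+\frac\mu\sigma\Big).$$

**Proof.** Let vehicle $i$ deviate to a fixed $y\in X^i$, and condition on all seeds. By the chain rule, the relative entropy of the equilibrium law of $Y$ with respect to its law after the deviation is
$$\frac{\mathbb E\|x^i-y\|_2^2}{2\sigma^2}\le\frac{\mu^2}{\sigma^2}.$$
By Pinsker's inequality, the two laws are within total variation distance $\mu/\sigma$.

The quantity $\langle\sum_{j\ne i}x^j,y\rangle$ is the same function of $Y$ in both plays, with values in $[0,\Gamma\gamma^i]$. Also $\langle y,y\rangle\le\gamma^i\mu$ and $\langle x^i,y\rangle\ge0$. Averaging over the seeds and using the equilibrium property gives
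$$\mathbb E\langle L,x^i-y\rangle\le\gamma^i\Big(\mu+\frac{\Gamma\mu}\sigma\Big).$$
Sum over a social optimum, and apply (2) and (3). $\square$

## 6 Concluding remarks

Under affine prices, the fleet size needed to guarantee efficient selfish charging depends strongly on what the vehicles observe. For comparable vehicles and a constant price coefficient, a fleet of size linear in the horizon suffices in open loop. With exact feedback, the worst case requires a fleet of size doubly exponential in the horizon. An operator can recover a guarantee of the first kind by publishing only the total load, with noise large compared with $h$ times the energy of one vehicle.

Three questions remain open. For randomized equilibria and fixed $h\ge3$, our bounds place the excess between orders $m^{-2^{4-h}}$ and $m^{-2^{3-h}}$, a gap of one slot. For memoryless equilibria beyond the critical horizon, we prove a constant loss but not a loss of order $h$. Finally, our extremal fleets are tuned, our strategies are discontinuous, and our constants are small. The size of the loss for fleets drawn from a fixed, realistic distribution is not determined by these results.
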